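# DISPERSE – A HORIZON-FREE APPROXIMATION PROCEDURE FOR MULTISTAGE FLEET NETWORKS WITH EMPTY MOVES

Claude

*Autonomous unpublished manuscript*

We consider multistage fleet networks in which vehicles may traverse any arc empty, and demand comes from independent events with listed outcomes, each producing at most $k$ loads. We give a dispatching procedure that makes integer decisions in time polynomial in the data and the fleet size. When moves are free, it earns an $\Omega(\log\log k/\log k)$ fraction of the optimal expected revenue, whatever the horizon, the network and the fleet size. When moves have costs, it earns at least this fraction of any policy's revenue, less that policy's cost. The guarantee is proved against a linear approximation of the recourse function. We show that its order is the exact worst-case accuracy of separable approximations satisfying the Bellman inequalities, even with independent arc capacities. If some arcs are closed to empty vehicles, approximation within a factor $V^{1-\varepsilon}$ for $V$ vehicles is NP-hard, already for $k=1$.

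---

A carrier must decide every day which loads to accept and where to send the vehicles that remain empty. Each decision fixes where a vehicle will be tomorrow, before tomorrow's loads are known. Over many days this is a multistage stochastic program whose state, the vector of vehicle counts, is far too large for dynamic programming.

The usual remedy is to replace the expected recourse function by a separable one (Frantzeskakis and Powell 1990, Cheung and Powell 1996, Godfrey and Powell 2002). This application motivated the SHAPE algorithm of Cheung and Powell (2000), which corrects a strongly convex approximation with linear terms and converges for two-stage problems. Powell et al. (2004) learn the separable function itself, again for two stages. With many stages, an approximation is substituted in every period. The natural question is whether the errors compound.

Existing guarantees concern other regimes. For vehicles that relocate, there are steady-state results (Banerjee et al. 2022, Elmachtoub and Shi 2026) and large-fleet limits (Braverman et al. 2019, Özkan and Ward 2020). Constant factors are known for resources that return to their original state after use (Rusmevichientong et al. 2020, Dickerson et al. 2021). Recent sampling methods allow dependent data and reach additive error $\varepsilon T$ over $T$ stages, when the stages are coupled through Lipschitz objectives or packing constraints (Zhang and Jaillet 2025, Cetin et al. 2025). The bound of Leclère (2026) for stochastic dual dynamic programming is polynomial in the horizon but exponential in the state dimension. We know of no earlier polynomial-time ratio for the nonstationary fleet problem that is independent of the horizon, the network and the fleet size.

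In this paper, we show that the errors do not compound when vehicles can move empty at no cost and demand events are independent. The worst-case error is governed by the largest number $k$ of loads that one event can produce, and its order is exactly $\log k/\log\log k$. The upper bound is constructive. It comes from a procedure, called DISPERSE, that mixes responses to actual loads with randomized empty moves.

Section 1 states the problem and the idea. Section 2 presents the procedure, and §3 proves its guarantee. Section 4 shows that separable bounds can do no better in order, and that empty moves are essential. Section 5 summarizes the results and their limitations.

## 1. THE BASIC IDEA

Consider a network with layers $1,\dots,T+1$. The arcs of period $t$ run from layer $t$ to layer $t+1$. Let $O(i)$ and $I(i)$ be the arcs leaving and entering node $i$, with $O(i)$ nonempty before the last layer. A node may record a location, a vehicle type and a remaining travel time. There are $V$ vehicles. The state $S$ gives the number at each node of the current layer, and the initial state is $S^1$. In each period, every vehicle traverses one arc $a$ at cost $c_a$.

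Each period has finitely many *events*. An event $e$ has outcomes $o$ with probabilities $p_o>0$, and each outcome is a possibly empty list of loads. Loads on different lists are regarded as different. We write $\ell\in o$ and $\ell\in e$, and set $p_\ell=p_o$ for $\ell\in o$.

A load pays $r_\ell(a)\ge0$ if a vehicle carries it along arc $a$ of its period. An unsuitable arc pays zero. A vehicle carries at most one load, a load is carried at most once, and loads not carried are lost. The dispatcher sees all outcomes of a period before moving the vehicles.

The classical model with independent random arc capacities has one event per arc, and $k$ is then the largest capacity. If demand is a sum of independent single requests, then $k=1$, however large the total. At the other extreme, one event per period can list scenarios with arbitrary dependence across the network.

The expected recourse functions satisfy $\bar Q_{T+1}=0$ and

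$$\bar Q_t(S)=E\max\{\text{revenue}-\text{cost}+\bar Q_{t+1}(S')\},\tag{1}$$

where the maximum is over the decisions of period $t$, and $S'$ is the resulting state. Let $\mathrm{OPT}=\bar Q_1(S^1)$.

A separable approximation has the form $\hat Q_t(S)=\sum_i\hat Q_{ti}(S_i)$, with arbitrary functions $\hat Q_{ti}$ and with $\hat Q_{T+1}=0$. We call it *valid* if it satisfies the Bellman inequalities

$$\hat Q_t(S)\ge E\max\{\text{revenue}-\text{cost}+\hat Q_{t+1}(S')\}\tag{2}$$

for all $t$ and all states with $V$ vehicles. By induction, (2) implies $\hat Q_t\ge\bar Q_t$. Let SEP be the infimum of $\hat Q_1(S^1)$ over valid separable approximations. This is the bound given by approximate linear programming with a separable basis (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003; see Adelman 2007 for fleets).

We obtain a valid linear approximation from the following program. Here $f_a$ represents the expected flow on arc $a$, and $x_{\ell a}$ the probability that load $\ell$ appears and is carried on $a$. With $y_i=\sum_{a\in O(i)}f_a$, let

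$$\mathrm{LP}=\max_{f,x\ge0}\ \sum_{\ell,a}r_\ell(a)x_{\ell a}-\sum_ac_af_a\tag{3}$$

subject to:

$$y_i=S^1_i\ \text{ in layer }1,\qquad y_i=\sum_{a\in I(i)}f_a\ \text{ in layers }2,\dots,T,\tag{4}$$

$$\sum_\ell x_{\ell a}\le f_a,\tag{5}$$

$$\sum_ax_{\ell a}\le p_\ell,\tag{6}$$

$$\sum_{\ell\in o}\sum_{a\in O(i)}x_{\ell a}\le p_oy_i.\tag{7}$$

Sums and constraints involve only loads, outcomes, arcs and nodes of the same period. Constraint (7) expresses that vehicles are positioned before the outcome is known. Such constraints are familiar in online matching (Papadimitriou et al. 2021).

The program records how many vehicles are at each node on average. It does not record whether they arrive together. Vehicles that respond to the same event become correlated, and they may crowd the same region many periods later. The average supply there is then correct, but it is wasted.

We let a vehicle respond to an actual load with only a fraction $\delta$ of its planned probability, and make up the difference with empty moves. Every vehicle then follows the plan exactly in distribution. We will show that the crowding which remains, measured by an entropy, is $O(1+\delta\log k)$ after any number of periods. Crowding is harmless up to entropy about $\log(1/\delta)$. Balancing these two quantities gives $\delta$ of order $\log\log k/\log k$.

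## 2. A DISPERSAL PROCEDURE

Fix a feasible solution $(f,x)$ of (4)–(7), and order the events of each period. Nodes with $y_i=0$ will never be visited and are ignored. For an event $e$, a node $i$ of its period, $a\in O(i)$ and $\ell\in e$, we let

$$W_{ie}=1-\frac1{2y_i}\sum_{e'<e}\ \sum_{\ell'\in e'}\ \sum_{a'\in O(i)}x_{\ell'a'},$$

$$g_{\ell a}=\frac{x_{\ell a}}{2p_\ell y_iW_{ie}},\qquad \pi_e(a)=\sum_{\ell\in e}p_\ell g_{\ell a}.\tag{8}$$

Let $W_i$ be defined like $W_{ie}$, with the sum over all events of the period. By (5), $W_{ie}\ge W_i\ge1/2$. Hence (7) gives

$$\sum_{\ell\in o}\sum_{a\in O(i)}g_{\ell a}\le1,\qquad\text{and so}\qquad\sum_{a\in O(i)}\pi_e(a)\le1.\tag{9}$$

Within a period, each vehicle is either *waiting* at a node or *committed* to an arc.

**Algorithm: DISPERSE**

*Step 1.* Obtain $(f,x)$ from (3)–(7), choose $\delta\in(0,1/3]$, and set $t=1$.

*Step 2.* Mark all vehicles as waiting. For each event $e$ of period $t$, in order, do the following.

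- (a) Let $o$ be its outcome. Independently, each waiting vehicle places at most one bid. A vehicle at $i$ bids to carry $\ell\in o$ on $a\in O(i)$ with probability $\delta g_{\ell a}$. Each load goes to the bid with the largest revenue $r_\ell(a)$, with ties broken by vehicle index. Each winner commits to the arc of its bid.

- (b) Let $w_j(a)$ be the probability that vehicle $j$ wins and commits to $a$, calculated from the state of the fleet before (a) and *without* knowledge of $o$. Independently, each vehicle $j$ that is still waiting commits to travel empty on $a$ with probability

$$\frac{\pi_e(a)-w_j(a)}{1-\sum_{a'}w_j(a')},\tag{10}$$

and otherwise continues to wait.

*Step 3.* Independently, each vehicle still waiting at a node $i$ commits to $a\in O(i)$ with probability

$$\frac{f_a-\frac12\sum_\ell x_{\ell a}}{y_iW_i}.\tag{11}$$

All vehicles move, and the winners carry their loads.

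*Step 4.* If $t<T$, increase $t$ by one and go to Step 2.

The probabilities in Step 2(b) are explicit:

$$w_j(a)=\sum_{\ell\in e}p_\ell\,\delta g_{\ell a}\prod_{j'\ne j}\Big(1-\delta\sum_{a'}g_{\ell a'}\Big)\le\delta\,\pi_e(a).\tag{12}$$

The product is over the other waiting vehicles. The inner sum is over the arcs on which a bid by $j'$ for $\ell$ would beat the bid of $j$. By (9) and (12), the numbers (10) are nonnegative and sum to at most one. The numbers (11) sum to one. The procedure therefore runs in time polynomial in the data and $V$, and it moves whole vehicles.

DISPERSE shares two features with SHAPE. It relies on linear prices for the future, here through the dual of (3), and it makes no fractional dispatches. It differs in that it does not act greedily with respect to those prices.

Using artificial transitions to keep a process on a prescribed distribution is an idea from online matching (Aouad and Saritaç 2022, Braverman et al. 2022). There it is used to recover independence, or a similar property, among the resources. Here several vehicles win loads from the same event, so positive dependence remains. Our task is to bound how much of it accumulates.

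### An Example

Two vehicles wait at a node with two outgoing arcs. A single event offers one load, on the first or the second arc with equal probability. Suppose the plan has $f_a=1$ and $x_{\ell a}=1/2$ for each arc and its load. Then $g_{\ell a}=1/4$ and $\pi_e(a)=1/8$.

With $\delta=1/3$, each vehicle bids with probability $1/12$. Thus $w_1(a)=1/24$ and $w_2(a)=11/288$. The correction (10) equals $1/11$ for the first vehicle and $25/266$ for the second. Although the first vehicle has priority, each commits to each arc with probability exactly $1/8$. Step 3 raises this to the planned value $1/2$.

## 3. PERFORMANCE OF DISPERSE

We first state the main theorem and recall some properties of relative entropy. We then prove three lemmas, of which the last is the central estimate. The proof of the theorem follows.

### Approximation Theorem

We assume the following:

- (A.1) All events are mutually independent, and their outcomes and probabilities are listed in the data.
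- (A.2) Every outcome contains at most $k$ loads, where $k\ge1$. We write $\kappa=\min\{k,V\}$.
- (A.3) Revenues are nonnegative, and every arc $a$ may be traversed, loaded or empty, at cost $c_a$.

**THEOREM 1.** *Suppose (A.1)–(A.3) hold. For $0<\delta\le1/3$, let*

$$\alpha=\frac\delta2\left(1-\frac{5/4+2\delta\ln(1+\kappa)}{\ln(1+1/\delta)}\right).\tag{13}$$

*Started from any feasible $(f,x)$, DISPERSE has expected cost $\sum_ac_af_a$ and expected revenue at least $\alpha\sum_{\ell,a}r_\ell(a)x_{\ell a}$.*

*One can choose $\delta$, depending only on $\kappa$, so that $\alpha>0$ for every $\kappa$ and*

$$\frac1\alpha\le(16+o(1))\frac{\ln\kappa}{\ln\ln\kappa}\qquad\text{as }\kappa\to\infty.$$

*With this choice, the following hold.*

*(a) If all costs are zero and $(f,x)$ is optimal, DISPERSE earns at least $\alpha\,\mathrm{LP}$ in expectation. In particular,*

$$\mathrm{OPT}\le\mathrm{SEP}\le\mathrm{LP}\le\mathrm{OPT}/\alpha.$$

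*(b) For general costs, let $(f,x)$ be optimal when the revenues in (3) are multiplied by $\alpha$. Then the expected profit of DISPERSE is at least $\alpha R-C$ whenever some policy has expected revenue $R$ and expected cost $C$.*

Note that $\alpha$ does not depend on the horizon, the network, the number of events or their probabilities.

### Properties of Relative Entropy

For $u,v>0$, let $D(u\|v)=u\ln(u/v)-u+v\ge0$. This function is homogeneous of degree one. Since $\ln s\le s-1$,

$$D(u\|v)\le(u-v)^2/v.\tag{14}$$

If $U$ is a positive random variable with mean $u$, and $b>0$ is a constant, expansion gives

$$E\,D(U\|b)=E\,D(U\|u)+D(u\|b).\tag{15}$$

We also use two standard inequalities (Cover and Thomas 2006). The log-sum inequality states that

$$D\Big(\sum_iu_i\,\Big\|\,\sum_iv_i\Big)\le\sum_iD(u_i\|v_i).\tag{16}$$

Pinsker's inequality states that, when $EU=1$,

$$\big(E(U-1)^+\big)^2\le\tfrac12E\,D(U\|1).\tag{17}$$

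Finally, we measure crowding by $\Psi(z)=D(1+z\|1)=\int_0^z\ln(1+s)\,ds$.

### Properties of the Approximation and the Policy

The first lemma turns (3) into a valid approximation.

**LEMMA 1.** $\mathrm{OPT}\le\mathrm{SEP}\le\mathrm{LP}$.

**PROOF.** The first inequality follows from (2). For the second, note that (3)–(7) is feasible and bounded. Take optimal multipliers $v_i$ for (4) and $\gamma_a,\lambda_\ell,\mu_{oi}\ge0$ for (5), (6) and (7). Put $v_i=0$ in the last layer. For an arc $a$ from $i$ to $i'$, and a load $\ell\in o$ of the same period, dual feasibility reads

$$r_\ell(a)\le\gamma_a+\lambda_\ell+\mu_{oi},\qquad -c_a+v_{i'}+\gamma_a+\sum_{o'}p_{o'}\mu_{o'i}\le v_i.\tag{18}$$

Define $\hat Q_t(S)=\sum_iv_iS_i+\sum_\ell p_\ell\lambda_\ell$, where the last sum is over the loads of periods $t,\dots,T$. This function is separable, and $\hat Q_1(S^1)=\mathrm{LP}$ by duality.

For a node $i$ of period $t$, let

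$$\xi_i=\sum_{o\text{ realized}}\mu_{oi}-\sum_op_o\mu_{oi},$$

which has mean zero. By (18), the profit of a vehicle moving from $i$ to $i'$, plus $v_{i'}$, is at most $v_i+\xi_i$ if it is empty. It is at most $v_i+\xi_i+\lambda_\ell$ if the vehicle carries $\ell$.

Sum over the vehicles. For every decision, the profit plus $\sum_{i'}v_{i'}S'_{i'}$ is at most $\sum_i(v_i+\xi_i)S_i+\sum_{\ell\text{ realized}}\lambda_\ell$. Taking expectations gives (2). $\square$

The second lemma concerns one vehicle. It says that winning accounts for only an $O(\delta)$ share of the entropy of its move.

**LEMMA 2.** *Let $U>0$ take finitely many values and have mean $u$. Let $A$ be an event with $P(A,U=z)\le\delta P(U=z)$ for all $z$, where $\delta\le1/3$. Let $b=E[U\mid A^c]$. Then*

$$E[1_AD(U\|b)]\le2\delta\,E\,D(U\|u).$$

**PROOF.** By homogeneity, take $u=1$. Write $w=P(A)\le\delta$ and $J=E\,D(U\|1)$. We have $E[1_AU]=1-(1-w)b$ and

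$$D(U\|b)=D(U\|1)-U\ln b+b-1.$$

Using $-\ln b\le(1-b)/b$, we obtain

$$E[1_AD(U\|b)]\le\delta J+\big(1-(1-w)b\big)\frac{1-b}b-w(1-b)=\delta J+\frac{(1-b)^2}b.$$

Since $E[1_AU]\le\delta$, we have $b\ge1-\delta$. Also, $(1-w)(1-b)=E[1_A(U-1)]$. The absolute value of this quantity is at most $\delta E(U-1)^+$, because $E(U-1)^+=E(1-U)^+$. By (17),

$$\frac{(1-b)^2}b\le\frac{\delta^2J}{2(1-\delta)^3}\le\delta J.\qquad\square$$

The third lemma bounds the crowding of the whole fleet. It is related to Shearer's inequality (Chung et al. 1986) and to its use for families in which each random variable affects few functions (Gavinsky et al. 2015). Here the affected vehicles are selected adaptively, and the bound is logarithmic in their number.

**LEMMA 3.** *Let $X_j^n$, for $j=1,\dots,V$ and $n=0,\dots,N$, be the states of $V$ vehicles in a finite state space. Let $\mathcal H_n$ be the history through step $n$, with $\mathcal H_0$ trivial. Suppose there are fixed transition matrices $P_n$ and random sets $A_n$ of at most $\kappa$ vehicles such that, conditionally on $\mathcal H_n$:*

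*(i) $X_j^{n+1}$ has distribution $P_n(X_j^n,\cdot)$;*

*(ii) $P(j\in A_n,\ X_j^{n+1}=s)\le\delta P_n(X_j^n,s)$ for every $s$, where $\delta\le1/3$;*

*(iii) given also $A_n$ and the new states of its members, the other vehicles move independently, each with a distribution determined by $\mathcal H_n$.*

*Let $g$ take values in $[0,1]$, and put $Z=\sum_jg(X_j^N)$ and $m=EZ$. Then*

$$E\Psi(Z)\le\Psi(m)+m\big(1+2\delta\ln(1+\kappa)\big).\tag{19}$$

**PROOF.** Let $h_N=g$ and $h_n=P_nh_{n+1}$, and put $H_j^n=h_n(X_j^n)\in[0,1]$. By (i), each $H_j^n$ is a martingale. So is $Z_n=\sum_jH_j^n$, with $Z_0=m$ and $Z_N=Z$. Applying (15) at each step,

$$E\Psi(Z)-\Psi(m)=\sum_{n=0}^{N-1}E\,D(1+Z_{n+1}\|1+Z_n).\tag{20}$$

Fix $n$ and condition on $\mathcal H_n$. Let $b_j=E[H_j^{n+1}\mid j\notin A_n]$. Let $\mathcal G$ specify $A_n$ and the new states of its members. By (iii),

$$\tilde Z:=E[Z_{n+1}\mid\mathcal G]=\sum_{j\in A_n}H_j^{n+1}+\sum_{j\notin A_n}b_j.$$

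Applying (15) conditionally on $\mathcal G$ gives

$$E\,D(1+Z_{n+1}\|1+Z_n)=\underbrace{E\,D(1+Z_{n+1}\|1+\tilde Z)}_{\text{(I)}}+\underbrace{E\,D(1+\tilde Z\|1+Z_n)}_{\text{(II)}}.$$

For (I), we use (14) and the independence in (iii):

$$\text{(I)}\le E\,\mathrm{Var}(Z_{n+1}\mid\mathcal G)=\sum_jE\,\mathrm{Var}(H_j^{n+1}\mid\mathcal G)\le\sum_j\mathrm{Var}(H_j^{n+1}).\tag{21}$$

For (II), note that $E\tilde Z=Z_n$. By (15), replacing $Z_n$ with the constant $B=\sum_jb_j$ can only increase (II).

Put $U_j^n=H_j^n+1/\kappa$. Because $|A_n|\le\kappa$, we can share the added constant 1 among the members of $A_n$:

$$1+\tilde Z=\sum_{j\in A_n}U_j^{n+1}+\rho,\qquad1+B=\sum_{j\in A_n}(b_j+1/\kappa)+\rho,$$

where $\rho=1-|A_n|/\kappa+\sum_{j\notin A_n}b_j\ge0$. The common term $\rho$ contributes nothing in (16). Thus (16), followed by (ii) and Lemma 2, gives

$$\text{(II)}\le\sum_jE\big[1_{j\in A_n}D(U_j^{n+1}\|b_j+1/\kappa)\big]\le2\delta\sum_jE\,D(U_j^{n+1}\|U_j^n).\tag{22}$$

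We now remove the conditioning and sum over $n$. Both bounds telescope separately for each vehicle. In (21), the terms of vehicle $j$ sum to

$$E(H_j^N)^2-(H_j^0)^2\le EH_j^N.$$

In (22), by (15), they sum to at most $2\delta\,E\,D(U_j^N\|1/\kappa)$. The function $h\mapsto D(h+1/\kappa\|1/\kappa)$ is convex and vanishes at zero. At $h=1$ it equals

$$(1+1/\kappa)\ln(1+\kappa)-1\le\ln(1+\kappa).$$

Therefore $E\,D(U_j^N\|1/\kappa)\le\ln(1+\kappa)\,EH_j^N$. Since $\sum_jEH_j^N=m$, substitution in (20) proves (19). $\square$

We can now prove the main result.

**PROOF OF THEOREM 1.**

*Step 1. Show that DISPERSE satisfies the hypotheses of Lemma 3.*

The state of a vehicle is the node at which it waits or the arc to which it is committed. Each event is one step, and each execution of Step 3 of the algorithm is one step. The history contains the events already processed and the random choices already made. By (A.1), the next outcome is independent of this history.

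At an event $e$, let $A_n$ be the set of winners. By (A.2), $|A_n|\le\kappa$. A waiting vehicle $j$ commits to $a$ with probability

$$w_j(a)+\Big(1-\sum_{a'}w_j(a')\Big)\frac{\pi_e(a)-w_j(a)}{1-\sum_{a'}w_j(a')}=\pi_e(a).$$

This does not depend on the other vehicles, and committed vehicles do not change state. Hence (i) holds.

Condition (ii) is (12). Condition (iii) holds because (10) depends on neither the outcome nor the bids. In Step 3 of the algorithm, all three conditions hold with $A_n$ empty.

*Step 2. Calculate the expected flows.*

Consider a vehicle that begins a period at node $i$. By induction on $e$, using (8), it is still waiting before event $e$ with probability $W_{ie}$. It commits to $a$ at that event with probability

$$W_{ie}\pi_e(a)=\frac1{2y_i}\sum_{\ell\in e}x_{\ell a}.$$

Adding the contribution of (11), it uses arc $a$ with total probability $f_a/y_i$.

By (4) and induction on the period, the expected number of vehicles at $i$ is $y_i$, and the expected flow on $a$ is $f_a$. This proves the statement about cost.

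*Step 3. Bound the revenue from each load.*

Fix a load $\ell\in e$ and a threshold $\theta\ge0$. Stop the process just before event $e$. For a vehicle waiting at $i$, let $g$ be the sum of $g_{\ell a}$ over the arcs $a\in O(i)$ with $r_\ell(a)>\theta$. For a committed vehicle, let $g=0$. By (9), $g$ takes values in $[0,1]$.

Let $Z$ be the sum of $g$ over the fleet. By Step 2, (8) and (6),

$$m=EZ=\frac1{2p_\ell}\sum_{a:\,r_\ell(a)>\theta}x_{\ell a}\le\frac12.$$

Since $\Psi(m)\le m^2/2\le m/4$, Lemma 3 gives

$$E\Psi(Z)\le m\big(5/4+2\delta\ln(1+\kappa)\big).\tag{23}$$

The load appears with probability $p_\ell$, independently of the history. It then earns more than $\theta$ exactly when it receives a bid worth more than $\theta$. Bids are independent, so this has conditional probability at least $1-\exp(-\delta Z)$.

For all $s\ge0$,

$$1-\exp(-\delta s)\le\min\{\delta s,1\}\le\frac{\ln(1+s)}{\ln(1+1/\delta)}.$$

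The second inequality follows from concavity for $s\le1/\delta$, and from monotonicity for larger $s$. Consequently,

$$1-\exp(-\delta Z)=\delta Z-\delta\int_0^Z\big(1-\exp(-\delta s)\big)\,ds\ge\delta Z-\frac{\delta\,\Psi(Z)}{\ln(1+1/\delta)}.$$

Taking expectations and using (23) and (13), we obtain

$$P(\ell\text{ earns more than }\theta)\ge2\alpha\,p_\ell\,m=\alpha\sum_{a:\,r_\ell(a)>\theta}x_{\ell a}.$$

Integrating over $\theta$ and summing over $\ell$ proves the statement about revenue.

*Step 4. Choose $\delta$ and compare with other policies.*

For each $\kappa$, (13) is positive when $\delta$ is small enough. For large $\kappa$, take $1/\delta=\lceil4\ln\kappa/\ln\ln\kappa\rceil$. The expression in parentheses in (13) then tends to $1/2$, which gives the stated bound on $1/\alpha$.

Part (a) follows from Lemma 1. For (b), the expected profit of DISPERSE is at least the value of (3) with revenues multiplied by $\alpha$. By Lemma 1, applied with these revenues, that value is at least $\alpha R-C$. $\square$

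## 4. LIMITS OF THE APPROXIMATION

Theorem 1 uses only a linear approximation. We first show that nonlinear separable functions improve its worst-case accuracy by at most a constant factor. We then show that the guarantee cannot be extended to networks without empty moves, unless NP has randomized polynomial-time algorithms.

### Separable Bounds

**THEOREM 2.** *For every integer $L\ge2$, there is an instance satisfying (A.1)–(A.3), with zero costs, independent arc capacities and $k=V=L^{2(L-1)}$, in which*

$$\mathrm{SEP}\ge0.21\,L\cdot\mathrm{OPT}>0.$$

*Consequently, the supremum of $\mathrm{SEP}/\mathrm{OPT}$ over zero-cost instances with at most $k$ loads per event lies between*

$$\Big(\frac1{10}-o(1)\Big)\frac{\ln k}{\ln\ln k}\qquad\text{and}\qquad(16+o(1))\frac{\ln k}{\ln\ln k}.$$

**PROOF.** Let $M=L^2$ and $n_t=M^{L-t}$, so that $V=n_1$. The network has $L$ rounds of three periods each. Its *hubs* form a tree in which every hub before the last layer has $M$ children.

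A hub is joined to each child as follows. One arc, called a *lane*, leads to a gate. Arcs lead from the gate to $V$ *slots*, and an arc leads from each slot to the child. All vehicles start at the root.

Independently, each lane of round $t$ is *open* with probability $1/M$. An open lane offers $n_t$ loads, each paying 1 on that lane. There are no other loads. Round $t$ begins at $M^{t-1}$ hubs, so it offers $V$ loads in expectation.

*Step 1. Show that $\mathrm{SEP}\ge0.63\,LV$.*

Let $\hat Q$ be valid and separable. Let $\sigma_t$ be the state with $n_t$ vehicles at each hub of round $t$.

Starting from $\sigma_t$, send all vehicles at each hub along one lane. Choose it uniformly among the open lanes, or among all lanes if none is open. The expected revenue is

$$\big(1-(1-1/M)^M\big)V\ge0.63V.$$

Next, move the vehicles at each gate to its first $n_t$ slots, one per slot. By symmetry, each of the first $n_t$ slots of any gate now holds one vehicle with probability $1/M$, and is otherwise empty.

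For $t<L$, consider another random state. At every gate, it fills a uniformly chosen set of $n_{t+1}=n_t/M$ of the first $n_t$ slots. It also has $V$ vehicles, and each slot has the same distribution as before. A separable function therefore has the same expectation in the two random states.

From the second state, the next move produces $\sigma_{t+1}$. Applying (2) in the three periods of the round gives

$$\hat Q_{3t-2}(\sigma_t)\ge0.63V+\hat Q_{3t+1}(\sigma_{t+1}).$$

For $t=L$, the same inequality holds with the last term equal to zero. Summing over $t$ proves the claim.

*Step 2. Show that $\mathrm{OPT}\le3V$.*

Fix a policy. Call a lane of round $t$ *heavy* if more than $n_t/L$ loads are carried on it. A lane that is not heavy carries at most a fraction $1/L$ of the loads it offers. Such lanes therefore earn at most $V$ in expectation over all rounds.

Call a heavy lane *first* if no earlier lane on its path from the root is heavy. Each vehicle uses at most one first heavy lane. These lanes therefore earn at most $V$.

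Every other heavy lane lies beyond a first heavy lane. The expected number of loads offered beyond a given lane of round $t$ is

$$(L-t)\,n_t/M\le n_t/L.$$

These loads are independent of whether that lane is a first heavy lane, since this is decided before they are observed. A first heavy lane itself earns more than $n_t/L$. The expected revenue beyond first heavy lanes is therefore at most the expected revenue on them, which is at most $V$. The three contributions total at most $3V$.

For general $k$, choose the largest $L$ with $L^{2(L-1)}\le k$. Then $L=(1/2+o(1))\ln k/\ln\ln k$, which gives the lower estimate. The upper estimate is Theorem 1(a). $\square$

### Networks Without Empty Moves

Now change (A.3) so that some arcs may be used only by loaded vehicles. We use the theorem of Zuckerman (2007): for every $\varepsilon>0$, it is NP-hard to approximate the independence number of a graph on $n$ vertices within a factor $n^{1-\varepsilon}$.

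**THEOREM 3.** *In this variant, for every $\varepsilon>0$, it is NP-hard to approximate OPT within a factor $V^{1-\varepsilon}$. This holds with zero costs, independent events, $k=1$, and every load restricted to a single arc.*

**PROOF.** Take a graph with $n$ vertices, $m\ge1$ edges and independence number $\beta$. Create a track for each vertex, and start one vehicle on each track, so that $V=n$.

From every node, a vehicle may retire empty to a path that earns nothing. All other arcs require a load. Except as stated below, each such arc offers exactly one load, which pays zero. In the final period, the load on each track pays 1.

A *test* of the edge $\{u,w\}$ takes three periods.

1. In the first period, the load leaving track $u$ is diverted to a shared node with probability $p=1/(4m)$. Otherwise it continues along the track. The same happens, independently, to the load leaving track $w$.
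2. In the second period, a single loaded arc leaves the shared node.
3. In the third period, arcs lead from the head of that arc to both tracks.

A *sweep* tests all edges in turn. The network consists of $K=32m^2n^2$ sweeps, followed by the final period.

A dispatcher can keep the vehicles of a maximum independent set and retire the others. At most one vehicle then enters any shared node, and it can return to its own track. Hence $\mathrm{OPT}\ge\beta$.

Conversely, suppose more than $\beta$ vehicles are active at the start of a sweep. If two share a track, one must retire at once. Otherwise, two occupy the ends of some edge. With probability at least

$$(1-p)^{2m}p^2\ge\frac1{32m^2},$$

no load is diverted before that edge is tested, and both loads are diverted in its test. On this event, one of the two vehicles must retire during the sweep.

Let $q$ be the probability that more than $\beta$ vehicles are active after the last sweep. The number of active vehicles never increases, so each sweep loses at least $q/(32m^2)$ vehicles in expectation. Thus $Kq/(32m^2)\le n$, and $q\le1/n$.

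It follows that $\beta\le\mathrm{OPT}\le\beta+1$. An approximation of OPT within $V^{1-\varepsilon}$ would approximate $\beta$ within $2n^{1-\varepsilon}$, which is NP-hard. $\square$

The revenue in this construction lies in $[0,n]$, so the value of a policy can be estimated by simulation. A polynomial-time policy with ratio $V^{1-\varepsilon}$ would therefore place NP in BPP.

## 5. SUMMARY

This paper determines the worst-case accuracy of valid separable approximations in multistage fleet networks with free empty moves and independent events. The ratio has order $\log k/\log\log k$, and it does not grow with the number of stages. A linear approximation attains this order, and DISPERSE converts the corresponding plan into integer decisions with the same guarantee. With arbitrary dependence inside each period, given as a list of scenarios, the ratio is $O(\log V/\log\log V)$.

The constants have not been optimized. For $k=1$ and $\delta=1/10$, Equation (13) gives only $\alpha>1/50$. When moves have costs, the guarantee discounts revenue but not cost, so it is not a ratio for profit.

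Three questions remain open. Theorem 2 limits separable bounds rather than algorithms, so a polynomial-time policy might achieve a factor independent of $k$ by using a nonseparable bound. We have not shown that a policy acting greedily with respect to a separable approximation, as in SHAPE, has a comparable guarantee. Finally, it would be useful to replace the lists of outcomes by a simulator and compute the plan from sample gradients.
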